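# On the Simes inequality for scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dividing a symmetric MTP$_2$ random vector by an independent positive random variable can destroy the Simes inequality. For every distribution of the denominator, we find the exact worst-case size, over all dimensions and all such numerators, of the Simes test and of its $k$th order generalization with positive critical values. At nominal level $\alpha$ it is $\alpha\{1+\log(1/\alpha)\}$ for every continuous denominator, including a chi variable. If the numerators have normal marginals and the denominator is arbitrary, the worst-case size of the ordinary Simes test is asymptotic to $\alpha\sqrt{\log(1/\alpha)/(2\pi)}$ as $\alpha\to0$. With iid numerators the inequality can still fail, but only by a bounded factor.

## 1. Introduction

Let $X=(X_1,\ldots,X_n)$ be a random vector whose components have a common continuous cdf $F=1-\bar F$, and let $Z>0$ be independent of $X$, with cdf $H$. Consider the studentized variables $T_i=X_i/Z$ and the counts $N(y)=\#\{i:T_i\ge y\}$. For a fixed $1\le k\le n$, put $G_k(y)=P\{\min(T_1,\ldots,T_k)\ge y\}$, and choose $b_k>\cdots>b_n$ so that

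$$G_k(b_j)=\alpha\binom jk\Big/\binom nk,\qquad j=k,\ldots,n.\tag{1.1}$$

We study the probability

$$\alpha_k^*=P\{N(b_j)\ge j\ \text{ for some } j=k,\ldots,n\}.\tag{1.2}$$

For $k=1$ this is the size of the test of Simes [16], and we then write $G$ and $\alpha^*$. For $k\ge2$, with $X$ symmetric in its coordinates, it is the size of the generalized Simes test of Sarkar [13]. We assume throughout that $0<\alpha<G_k(0)$, so that the critical values are positive. This allows every $\alpha<1$ for positive numerators, and every $\alpha<1/2$ when $k=1$ and $F$ is standard normal.

When $Z$ is constant, $\alpha_k^*\le\alpha$ under suitable positive dependence. A density $f$ is multivariate totally positive of order two (MTP$_2$) if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$. This implies the following condition [8], known as positive dependence through stochastic ordering (PDS) [2].

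**Condition 1.1.** For each $i$ and each bounded, coordinatewise nondecreasing $\phi$, the function $x\mapsto E\{\phi(X)\mid X_i=x\}$ has a nondecreasing version.

We will use the inequalities of [1, 11, 13] in the form below; see Section 1 and Corollary 2.1 of Sarkar [14]. Write $\bar F_k(x)=P\{\min(X_1,\ldots,X_k)\ge x\}$.

**Simes Inequalities.** *Suppose that $X$ is symmetric and MTP$_2$, or that $k=1$ and $X$ is PDS. If $\bar F_k(c_j)\le\beta\binom jk/\binom nk$ for $j=k,\ldots,n$, then*

$$P\big\{\#\{i:X_i\ge c_j\}\ge j\ \text{ for some } j=k,\ldots,n\big\}\le\min(1,\beta).\tag{1.3}$$

Since test statistics usually share an estimated scale, it matters whether these inequalities survive division by $Z$. Sarkar [11, Corollary 3.1] sought to extend the case $k=1$ to scale mixtures of certain symmetric MTP$_2$ distributions. The proof turned out to have an error, and in [14, Section 3] the truth of the extension is left open. Its intended application has been established by other means: $\alpha^*\le\alpha$ when $X$ is multivariate normal with nonnegative correlations and $Z$ is a chi variable [1, 3, 12, 14]. Benjamini and Yekutieli [1, Lemma 3.1] also give a sufficient condition for general PDS numerators, in terms of the conditional distributions of $X_i$ and $Z$ given $T_i$.

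In the other direction, Hommel's [6] bound $\alpha\sum_{j\le n}1/j$ is sharp under arbitrary dependence for small $\alpha$, and exchangeability alone does not give the Simes inequality [5]. Li and Zhang [10] recently found the exact worst case for conditionally iid $p$-values. Their Example 3 shows a failure for two independent Pareto variables compared with a common control. These results do not determine the worst case for scale mixtures of MTP$_2$ distributions.

We determine it here. We take the question in the form (1.2) and do not rely on the particular hypotheses of the corollary in [11]. Our results show that, in the theorem for the multivariate $t$ distribution, neither the chi denominator nor the normal marginals can carry the inequality alone.

In Section 2 we fix the distribution of $Z$ and find the supremum of $\alpha_k^*$ over all $n$ and all symmetric MTP$_2$ numerators. It exceeds $\alpha$ unless $Z$ is constant. For continuous $Z$ it equals $\alpha\{1+\log(1/\alpha)\}$, about $0.20$ at $\alpha=0.05$, whatever the value of $k$. In Section 3 we fix the marginal distribution instead, and let the dependence and the denominator vary. For normal, half-normal and chi-square marginals the supremum of $\alpha^*$ is asymptotic to $\alpha\sqrt{\log(1/\alpha)/(2\pi)}$ as $\alpha\to0$. Section 4 treats iid numerators.

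Both rates have appeared for the false discovery rate of the Benjamini–Hochberg procedure. Su [17] obtained the bound $\alpha\{1+\log(1/\alpha)\}$, and Lei [9] obtained the order $\alpha\sqrt{\log(1/\alpha)}$, with other constants, in Gaussian models. In their examples the null $p$-values satisfy the Simes inequality, and the excess is caused by false null hypotheses. Here all the null hypotheses are true, and the Simes inequality itself fails.

## 2. A given denominator

**Theorem 2.1.** *Fix $k\ge1$, $0<\alpha<1$ and the distribution of $Z$. Over all $n\ge k$ and all symmetric MTP$_2$ vectors $X$ with $\alpha<G_k(0)$,*

$$\sup\alpha_k^*=E\min\{1,\alpha/H(Z)\}.\tag{2.1}$$

*For $k=1$, the supremum is the same over all PDS vectors with a common continuous marginal.*

The right-hand side exceeds $\alpha$ unless $H(Z)=1$ almost surely, that is, unless $Z$ is constant. Since $P\{H(Z)\le s\}\le s$, it is at most $\alpha\{1+\log(1/\alpha)\}$, with equality when $H$ is continuous.

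We need two lemmas. The first supplies the numerators for the lower bounds in both this section and the next.

**Lemma 2.1.** *Let $I_0,\ldots,I_m$ be disjoint intervals listed from left to right, $h_c$ a density on $I_c$, and $w_c>0$. Put $W_\theta=w_0+\cdots+w_\theta$. Let $\Theta$ take values in $\{0,\ldots,m\}$ and, given $\Theta=\theta$, let the $X_i$ be iid with density $W_\theta^{-1}\sum_{c\le\theta}w_ch_c$. Then $X$ is symmetric and MTP$_2$ for every $n$.*

*Proof.* With $h=\sum_cw_ch_c$, the joint density is $\psi(\max_ix_i)\prod_ih(x_i)$, where $\psi$ can be taken nonincreasing with value $\sum_{\theta\ge c}P(\Theta=\theta)W_\theta^{-n}$ on $I_c$. The largest coordinate of $x\vee x'$ is the larger of $\max_ix_i$ and $\max_ix_i'$. The largest coordinate of $x\wedge x'$ is at most the smaller of the two. The MTP$_2$ inequality follows. □

The second is the usual large-$n$ argument for conditionally iid statistics; compare [4, 5].

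**Lemma 2.2.** *Let $X_1,X_2,\ldots$ be iid given $\Theta$, with $Z$ independent of all these variables, and put $S(y)=P(T_1\ge y\mid\Theta,Z)$. Then*

$$\liminf_{n\to\infty}\alpha_k^*\ge P\{G_k(y)<\alpha S(y)^k\ \text{ for some } y\}.$$

*Proof.* Almost surely, $N(y)/n\to S(y)$ for all $y$. If $G_k(y)<\alpha S(y)^k$, then for large $n$ the integer $j=N(y)$ is at least $k$ and satisfies $G_k(y)<\alpha\binom jk/\binom nk=G_k(b_j)$. Hence $b_j<y$ and $N(b_j)\ge j$. Now apply Fatou's lemma. □

*Proof of Theorem 2.1.* For $y,z>0$,

$$G_k(y)=E\bar F_k(yZ)\ge H(z)\bar F_k(yz).\tag{2.2}$$

Given $Z=z$, we may therefore apply (1.3) with $c_j=zb_j$ and $\beta=\alpha/H(z)$. This gives

$$P\{N(b_j)\ge j\text{ for some }j\ge k\mid Z\}\le\min\{1,\alpha/H(Z)\},\tag{2.3}$$

and hence the upper bound. (The resulting integral is the one that appears in Su's linking theorem [17].)

For the lower bound, fix $m\ge1$, $0<\varepsilon<1$ and $M>2$. In Lemma 2.1 take

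$$I_c=[M^c,(1+\varepsilon)M^c],\qquad w_c=\varepsilon^c,\qquad c=0,\ldots,m,$$

with $\Theta$ uniform on $\{0,\ldots,m\}$. Put $q_c=P(\Theta\ge c)$. The probability $P(X_1\ge M^c\mid\Theta=\theta)$ is zero for $\theta<c$, and equals $\varepsilon^cW_{\theta-c}/W_\theta\le\varepsilon^c$ for $\theta\ge c$. Thus $\bar F_k(M^c)\le q_c\varepsilon^{ck}$.

On the event $\{\Theta=c,Z=z\}$, consider $y=M^c/z$. We have $S(y)=\varepsilon^c/W_c\ge(1-\varepsilon)\varepsilon^c$. To bound $G_k(y)$, distinguish whether $\min(X_1,\ldots,X_k)$ lies in $I_c$, to its right, or to its left. This gives

$$G_k(y)\le q_c\varepsilon^{ck}H((1+\varepsilon)z)+\varepsilon^{(c+1)k}+H(2z/M).$$

Consequently,

$$\frac{G_k(y)}{S(y)^k}\le(1-\varepsilon)^{-k}\left\{q_cH((1+\varepsilon)z)+\varepsilon^k+\varepsilon^{-mk}H(2z/M)\right\}.$$

As $M\to\infty$ and then $\varepsilon\to0$, the right-hand side tends to $q_cH(z)$. By Lemma 2.2 and Fatou's lemma,

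$$\sup\alpha_k^*\ge P\{q_\Theta H(Z)<\alpha\}.$$

The variable $q_\Theta$ is uniform on $\{1/(m+1),\ldots,1\}$ and independent of $Z$. The last probability is therefore at least $E\min\{1,\alpha/H(Z)\}-1/(m+1)$. Let $m\to\infty$. □

**Remark 2.1.** The numerators just constructed are positive, bounded and conditionally iid with a TP$_2$ kernel. They thus belong to the class treated by Sarkar and Chang [15]. The supremum is the same for a chi denominator with any number of degrees of freedom.

## 3. A given marginal distribution

The marginals in Section 2 are far from normal, and one might hope that this is the cause of the failure. The following example shows otherwise.

**Example 3.1.** Take $\alpha=0.05$, and let $\bar\Phi$ be the standard normal survival function. Define $x^*$ by $\bar\Phi(x^*)=0.027$. With probability $0.027$, let the $X_i$ be iid standard normal conditioned to exceed $x^*$. Otherwise, let them be iid standard normal conditioned not to exceed $x^*$. Then $X$ is symmetric and MTP$_2$, with standard normal marginals. Let $Z=0.005$ with probability $0.048$, and $Z=1$ otherwise.

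If $Z=1$ and the first case occurs, then $S(x^*)=1$, while $G(x^*)\le0.048/2+0.952\times0.027<0.05$. If $Z=0.005$, choose $y$ with $\bar\Phi(0.005y)=0.49$, so that $y>5$. Then $G(y)<0.0236$, while $\alpha S(y)\ge0.05\times0.463/0.973>0.0237$. By Lemma 2.2,

$$\liminf_{n\to\infty}\alpha^*\ge0.048+0.952\times0.027>0.0737.$$

We now find the worst case at small levels, for the following class of marginals.

**Condition 3.1.** $F$ has a density, $s\mapsto\log\bar F(e^s)$ is concave, and $\bar F(x)\sim Cx^\gamma\exp(-\lambda x^\kappa)$ as $x\to\infty$, for some $C,\lambda,\kappa>0$ and some real $\gamma$.

The standard normal and half-normal distributions satisfy this with $\kappa=2$, and every gamma distribution satisfies it with $\kappa=1$.

**Theorem 3.1.** *Fix $F$ satisfying Condition 3.1. Over all $n$, all PDS vectors $X$ with marginals $F$, and all distributions of $Z$,*

$$\sup\alpha^*=\{1+o(1)\}\,\alpha\sqrt{\frac{\log(1/\alpha)}{2\pi}}\qquad\text{as }\alpha\to0.\tag{3.1}$$

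*The same holds if $X$ is restricted to be symmetric and MTP$_2$, and $Z$ to take finitely many values in $[1,e^{1/\kappa}]$.*

Replacing $X_i$ by $\lambda\,\mathrm{sgn}(X_i)|X_i|^\kappa$ and $Z$ by $Z^\kappa$ changes neither the test nor the dependence conditions. We may thus assume for the rest of this section that

$$\bar F(x)\sim Cx^\gamma e^{-x}.\tag{3.2}$$

Write $L=\log(1/\alpha)$. Every $o(1)$ below refers to $L\to\infty$ and is uniform in $n$, $X$, $Z$ and the indices involved.

The upper bound rests on two lemmas. In both, $Z$ takes values $z_1<\cdots<z_m$ with positive probabilities $p_1,\ldots,p_m$, and $H_j=H(z_j)$. For a given $j_0$, call a sequence of positive numbers $(y_j)_{j=j_0}^m$ *admissible* if $G(y_j)\le\alpha$ for all $j$, the $y_j$ are nonincreasing, and the products $x_j=y_jz_j$ are nondecreasing. Put

$$J(y)=\sum_{j=j_0}^m\mu_j,\qquad\mu_j=\frac{p_j\bar F(y_jz_j)}{G(y_j)}.$$

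**Lemma 3.1.** *If $X$ is PDS with marginals $F$, the probability that the Simes test rejects and $Z\ge z_{j_0}$ is at most $\alpha\sup J(y)$, the supremum being over admissible sequences.*

*Proof.* Let $R=\max\{r:N(b_r)\ge r\}$, with $R=0$ if there is no such $r$. If $R\ge1$, then $N(b_R)=R$ and $G(b_R)=\alpha R/n$. As in [1, 12], the probability in question can therefore be written as

$$\frac\alpha n\sum_{i=1}^nE\left[\frac{I(R\ge1,\ T_i\ge b_R,\ Z\ge z_{j_0})}{G(b_R)}\right].\tag{3.3}$$

Fix $i$. The points $b_rz_j$ divide the line into intervals closed on the left. List those of positive probability from left to right, and let $\xi_l$ be the left endpoint of the $l$th. By Condition 1.1, the conditional distributions of $X$, given that $X_i$ lies in the $l$th interval, increase stochastically with $l$. Any finite stochastically increasing sequence of distributions on $\mathbb R^n$ can be realized by vectors $X^{(1)}\le X^{(2)}\le\cdots$ on one probability space [7]. Fix a realization of these vectors.

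Let $R(l,j)$ be the value of $R$ for $X^{(l)}/z_j$. It is nondecreasing in $l$ and, because the $b_r$ are positive, nonincreasing in $j$. Hence the set

$$A=\{(l,j):R(l,j)\ge1,\ \xi_l\ge z_jb_{R(l,j)}\}$$

is closed under increasing $l$ and under decreasing $j$. For each $j$ it contains the pair with the largest $l$.

Let $x_j=\min\{\xi_l:(l,j)\in A\}$ and $y_j=x_j/z_j$. The $x_j$ are nondecreasing. For every $(l,j)\in A$ we have $y_j\ge b_{R(l,j)}\ge b_n$, and so $G(y_j)\le G(b_{R(l,j)})\le\alpha$. Summing over $l$ and $j$ shows that this realization contributes at most $J(y)$ to the $i$th expectation in (3.3).

It remains to make the $y_j$ nonincreasing. Consider all sequences with entries in the finite set $\{y_{j_0},\ldots,y_m\}$ and with $y_jz_j$ nondecreasing. Among those that maximize $J$, choose one with the least sum, and call it $y$ again. Suppose that $y_j<y_{j+1}$. By the concavity in Condition 3.1,

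$$\rho(z)=\frac{\bar F(y_{j+1}z)/G(y_{j+1})}{\bar F(y_jz)/G(y_j)}$$

is nonincreasing in $z$. If $\rho(z_{j+1})\le1$, replacing $y_{j+1}$ by $y_j$ lowers the sum without lowering $J$. Otherwise $\rho(z_j)>1$, and replacing $y_j$ by $y_{j+1}$ raises $J$. In either case the new product lies between $y_jz_j$ and $y_{j+1}z_{j+1}$, so the products remain nondecreasing. This contradicts the choice of $y$. □

**Lemma 3.2.** *Let $K=L^{1/3}$, and suppose that $H_{j_0}>\alpha e^K$. Then every admissible sequence satisfies $J(y)\le\{1+o(1)\}\sqrt{L/(2\pi)}$.*

*Proof.* Call an index $j\ge j_0$ *good* if

$$G(y_j)\le LH_j\bar F(x_j).\tag{3.4}$$

Every other index has $\mu_j\le p_j/(LH_j)$. Since $\sum_{j\ge j_0}p_j/H_j\le1+\log(1/H_{j_0})\le1+L$, these indices contribute at most $2$ to $J$.

By (2.2), $\bar F(x_j)\le\alpha/H_j<e^{-K}$, so all $x_j\ge K/2$ when $L$ is large. Fix $0<\delta<1/2$. By (3.2), for large $L$,

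$$\log\frac{\bar F(x')}{\bar F(x)}\ge(1-\delta)(x-x')-1\qquad\text{whenever }K/4\le x'\le x.\tag{3.5}$$

Divide the good indices into consecutive blocks $B_1,\ldots,B_\nu$. The block $B_r$ starts at the first good index $i_r$ not yet used, and consists of the good $j\ge i_r$ with $y_j>(1-\delta)y_{i_r}$.

*Step 1: the number of blocks.* By (2.2), $G(y_{i_{r+1}})\ge H_{i_r}\bar F((1-\delta)x_{i_r})$. Together with (3.4) and (3.5), this gives

$$\log\frac{G(y_{i_{r+1}})}{G(y_{i_r})}\ge\delta(1-\delta)x_{i_r}-1-\log L\ge\{1-o(1)\}\delta(1-\delta)x_{i_1}.$$

On the other hand,

$$\log\frac{G(y_{i_\nu})}{G(y_{i_1})}\le\log\frac{\alpha}{H_{i_1}\bar F(x_{i_1})}\le-\log\bar F(x_{i_1})=\{1+o(1)\}x_{i_1}.$$

Therefore

$$\nu\le1+\frac{1+o(1)}{\delta(1-\delta)}.\tag{3.6}$$

*Step 2: the widths of the blocks.* Let $B_r$ have first index $i$ and last index $j$, and put $D_r=\sqrt{(y_i-y_j)(z_j-z_i)}$. By (2.2) and (3.4), $H_i\bar F(y_jz_i)\le LH_j\bar F(y_jz_j)$. Also $y_jz_i\ge(1-\delta)x_i\ge K/4$, so (3.5) gives

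$$(1-\delta)y_j(z_j-z_i)\le\log(H_j/H_i)+1+\log L.$$

Since $y_i-y_j\le\delta y_j/(1-\delta)$, it follows that

$$D_r^2\le\frac{\delta}{(1-\delta)^2}\{\log(H_j/H_i)+1+\log L\}.$$

The terms $\log(H_j/H_i)$ of the different blocks add up to at most $L$. By (3.6) and the Cauchy–Schwarz inequality,

$$\sum_{r=1}^\nu D_r\le\{c_\delta+o(1)\}\sqrt L,\qquad c_\delta^2=\frac{\delta+(1-\delta)^{-1}}{(1-\delta)^2}.\tag{3.7}$$

*Step 3: the mass of a block.* Keep $i$ and $j$ as in Step 2, and let $\mu(B_r)=\sum_{a\in B_r}\mu_a$. For $a,b\in B_r$, put $Q_{ab}=p_b\bar F(y_az_b)/G(y_a)$. Then $\sum_{b\in B_r}Q_{ab}\le1$. All the arguments $y_az_b$ are at least $K/4$, and the powers in (3.2) cancel in the following ratio:

$$\frac{Q_{ab}Q_{ba}}{\mu_a\mu_b}=\frac{\bar F(y_az_b)\bar F(y_bz_a)}{\bar F(y_az_a)\bar F(y_bz_b)}=\{1+o(1)\}e^{-|y_a-y_b||z_a-z_b|}.$$

By the arithmetic–geometric mean inequality,

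$$\mu(B_r)\ge\sum_{a,b\in B_r}\frac{\mu_aQ_{ab}+\mu_bQ_{ba}}2\ge\{1-o(1)\}\sum_{a,b\in B_r}\mu_a\mu_be^{-|y_a-y_b||z_a-z_b|/2}.\tag{3.8}$$

If $D_r>0$, put $s_a=(\tau z_a-y_a/\tau)/2$, where $\tau^2=(y_i-y_j)/(z_j-z_i)$. If $D_r=0$, put $s_a=0$. Because $y_a$ decreases as $z_a$ increases, we have $(s_a-s_b)^2\ge|y_a-y_b||z_a-z_b|$. The $s_a$ lie in an interval of length $D_r$.

With $g(t)=\pi^{-1/2}e^{-t^2}$, the last sum in (3.8) is therefore at least

$$\sum_{a,b\in B_r}\mu_a\mu_be^{-(s_a-s_b)^2/2}=\sqrt{2\pi}\int\Big\{\sum_{a\in B_r}\mu_ag(t-s_a)\Big\}^2dt.$$

The function in braces has integral $\{1-o(1)\}\mu(B_r)$ over an interval of length $D_r+2\log L$. By the Cauchy–Schwarz inequality, the right-hand side is at least

$$\{1-o(1)\}\frac{\sqrt{2\pi}\,\mu(B_r)^2}{D_r+2\log L}.$$

Combining this with (3.8), we obtain

$$\mu(B_r)\le\{1+o(1)\}\frac{D_r+2\log L}{\sqrt{2\pi}}.$$

Now (3.6) and (3.7) yield $J(y)\le\{c_\delta+o(1)\}\sqrt{L/(2\pi)}$. Since $c_\delta\to1$ as $\delta\to0$, the lemma follows. □

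*Proof of Theorem 3.1. Upper bound.* Suppose first that $Z$ takes finitely many values. By (2.3), the probability that the test rejects and $H(Z)\le\alpha e^K$ is at most

$$\int_0^{\alpha e^K}\min(1,\alpha/v)\,dv=\alpha(1+K)=o(\alpha\sqrt L).$$

Lemmas 3.1 and 3.2 bound the rest of the rejection probability, uniformly in the distribution of $Z$.

A general $Z$ is an almost sure limit of finitely valued positive functions of $Z$. For fixed $n$, the corresponding $p$-values converge almost surely to the $G(T_i)$. These are uniformly distributed, so the rejection probabilities converge and the same bound holds.

*Lower bound.* Fix $d>0$ and $0<\eta<1$. Put $\varepsilon=d/\sqrt L$ and $m=\lfloor(1-\eta)/\varepsilon\rfloor$, and define, for $j=1,\ldots,m$,

$$z_j=e^{j\varepsilon},\qquad x_j=L+(m+j)\log L,\qquad y_j=x_j/z_j.$$

Then $1\le z_j\le e$ and $x_j=\{1+o(1)\}L$. Moreover,

$$z_{j+1}-z_j=\{1+o(1)\}\varepsilon z_j,\qquad y_j-y_{j+1}=\{1+o(1)\}L\varepsilon/z_j,\tag{3.9}$$

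and, by (3.2),

$$\bar F(x_1)=o(\alpha),\qquad\bar F(x_{j+1})=o(\bar F(x_j)).\tag{3.10}$$

Let $P(Z=z_j)=p_j$, where these probabilities are determined by

$$\log(p_{j+1}/p_j)=y_j(z_{j+1}-z_j).$$

Each of these logarithms is $\{1+o(1)\}d\sqrt L$. Thus the $p_j$ increase, $p_m\to1$, and $\log(1/p_1)=\{1-\eta+o(1)\}L$. In particular, $\alpha/p_1\to0$.

We first bound $G(y_j)$. By (3.2),

$$\frac{G(y_j)}{p_j\bar F(x_j)}=\{1+o(1)\}\sum_{i=1}^m(z_i/z_j)^\gamma e^{-\Delta_{ij}},$$

where

$$\Delta_{ij}=y_j(z_i-z_j)-\log(p_i/p_j)=\sum_{l=\min(i,j)}^{\max(i,j)-1}|y_l-y_j|(z_{l+1}-z_l).$$

With $r=i-j$, this is a sum of $r(r-1)/2$ products $(y_{l'}-y_{l'+1})(z_{l+1}-z_l)$, with $l$ and $l'$ between $i$ and $j$. By (3.9), each product equals $\{1+o(1)\}d^2z_l/z_{l'}$. Hence $\Delta_{ij}\ge d^2r(r-1)/6$ for large $L$, and $\Delta_{ij}\to d^2r(r-1)/2$ for each fixed $r$, uniformly in $j$. By dominated convergence,

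$$G(y_j)\le\{1+o(1)\}\sigma(d)\,p_j\bar F(x_j),\qquad\sigma(d)=\sum_{r\in\mathbb Z}e^{-d^2r(r-1)/2}.\tag{3.11}$$

We now construct $X$ from Lemma 2.1. Take $w_0=1$ and, for $j=1,\ldots,m$,

$$w_j=\frac{(1+\eta)\sigma(d)p_j\bar F(x_j)}{\alpha},\qquad P(\Theta\ge j)=q_j=\frac{(1-\eta)\alpha}{(1+\eta)\sigma(d)p_j}.$$

The $q_j$ decrease and are less than $1$ for large $L$. By (3.10), $W_m=1+o(1)$. Choose consecutive intervals $I_0,\ldots,I_m$ covering the line so that the $F$-probability of $I_c$ is $E\{I(\Theta\ge c)w_c/W_\Theta\}$; these numbers add up to one. Let $h_c$ be the density of $F$ conditioned on $I_c$. Then $X$ is symmetric and MTP$_2$, and its marginals are exactly $F$.

For $j\ge1$ and large $L$, (3.10) gives

$$P(X_1\in I_j\cup\cdots\cup I_m)\le\sum_{c\ge j}q_cw_c=(1-\eta)\sum_{c\ge j}\bar F(x_c)<\bar F(x_j).$$

Hence $I_j\subset[x_j,\infty)$. On the event $\{Z=z_j,\Theta\ge j\}$ we thus have $S(y_j)\ge w_j/W_m$. By (3.11), this implies $\alpha S(y_j)>G(y_j)$ for large $L$. Lemma 2.2 now yields

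$$\liminf_{n\to\infty}\alpha^*\ge\sum_{j=1}^mp_jq_j=\{1+o(1)\}\frac{(1-\eta)^2}{(1+\eta)\,d\,\sigma(d)}\,\alpha\sqrt L.$$

Finally, $d\,\sigma(d)\to\sqrt{2\pi}$ as $d\to0$. Letting $d$ and $\eta$ tend to zero completes the proof. □

## 4. Independent numerators

The unbounded factors in (2.1) and (3.1) require dependence among the numerators. Without it, the second order Simes inequality gives a bounded factor.

**Proposition 4.1.** *Let the $X_i$ be iid.*

*(a) For every $n$, $F$ and $Z$ with $\alpha<G(0)$, we have $\alpha^*\le(1+2\sqrt2)\alpha$.*

*(b) For every continuous $Z$, every $n\ge2$ and every $0<\alpha<1$, the supremum of $\alpha^*$ over continuous distributions $F$ on $(0,\infty)$ is at least $1-(1-\alpha)(1-\alpha/n)^{n-1}$.*

*Proof.* (a) The event $N(b_1)\ge1$ has probability at most $\alpha$. Given $Z=z$, put $\beta=\alpha/H(z)$. By (2.2), for $j\ge2$,

$$\bar F(zb_j)^2\le\beta^2j^2/n^2\le2\beta^2\binom j2\Big/\binom n2.$$

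The variables $F(X_i)$ are iid uniform, and so are symmetric and MTP$_2$. Applying (1.3) to them with $k=2$, we find that the ranks $j\ge2$ contribute at most

$$E\min\{1,2\alpha^2/H(Z)^2\}\le\int_0^\infty\min(1,2\alpha^2/v^2)\,dv=2\sqrt2\,\alpha.$$

(b) Fix $0<a<\alpha/n$, $0<\varepsilon<1$ and $M>2$. Let $X_i$ be uniform on $[M,M+1]$ with probability $a$, and uniform on $[1,1+\varepsilon]$ otherwise. Condition on $Z=z$.

For large $M$ we have $G(M/z)\le a+H(2z/M)<\alpha/n$, so the test rejects if some $X_i\ge M$. Also, all $T_i\ge1/z$, and $G(1/z)\le a+(1-a)H((1+\varepsilon)z)$. The test thus rejects whenever this last bound is less than $\alpha$.

Letting $M\to\infty$ and $\varepsilon\to0$, the upper limit of the acceptance probability is at most

$$(1-a)^nP\{a+(1-a)H(Z)\ge\alpha\}=(1-\alpha)(1-a)^{n-1}.$$

Now let $a\uparrow\alpha/n$. □

**Remark 4.1.** For $n=2$, the bound in (b) is $3\alpha/2-\alpha^2/2$, which nearly attains Hommel's bound $3\alpha/2$ even with a chi denominator. These $T_i$ are conditionally iid and stochastically monotone in $Z$. Stochastic monotonicity alone therefore cannot replace total positivity in the theorem of Sarkar and Chang [15].

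## 5. Concluding remarks

The numerators in Section 3 have normal marginals when $F$ is normal, but they are not jointly normal, and the denominators are not chi variables. There is thus no conflict with the known inequalities for the multivariate $t$ distribution. Our results show that those inequalities cannot be deduced from total positivity of the numerators together with only the chi distribution of the denominator, or with only the normality of the marginals.

The upper bounds also provide corrections that do not depend on $n$. For symmetric MTP$_2$ numerators, the test of any order with positive critical values has size at most $\alpha_0$ when its nominal level solves $\alpha\{1+\log(1/\alpha)\}=\alpha_0$. For a continuous denominator, no larger nominal level has this property for all such numerators. With PDS numerators whose marginals satisfy Condition 3.1 and an arbitrary denominator, the largest valid nominal level of the ordinary Simes test is asymptotic to $\alpha_0\sqrt{2\pi/\log(1/\alpha_0)}$ as $\alpha_0\to0$.

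We have not determined the worst case for a fixed $n$, or the analogue of Theorem 3.1 for $k\ge2$. For iid numerators, Proposition 4.1 places the best universal factor between $2$ and $1+2\sqrt2$, and its exact value remains open.
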